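# Sharp Oracle Bounds for Dynamics Adapted Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning when the demonstrations come from a source domain and the learner acts in a target domain with different dynamics. For the DYNAIL algorithm, Liu et al. (2023) bound the excess source-domain KL divergence over a comparator $\pi^*$ by $O(CH\sqrt{\varepsilon^*})$. Here $H$ is the effective horizon, $C$ bounds the discriminator logits, and $\varepsilon^*$ is the dynamics discrepancy along $\pi^*$. We prove the square of this bound, $O(C^2H^2\varepsilon^*)$, for the same algorithm under a weaker hypothesis. Under their hypothesis, we show that the worst-case excess is
$$\Theta\big(\min\{C^2H^2\varepsilon^*,\ C\sqrt{H\varepsilon^*},\ C\}\big).$$
A variant allows logits that are unbounded below and a regularization weight chosen without knowing $\varepsilon^*$. For such logits, no algorithm that competes in both domains can improve the rate by more than logarithmic factors.

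## 1 Introduction

Demonstrations are often recorded in one system and reused in another. The learner should then follow the expert where the two systems agree and avoid transitions on which they differ. DYNAIL (Liu et al., 2023) does this by adding a dynamics penalty to adversarial occupancy matching. Its main guarantee, Theorem 4.1 of that paper, is
$$\mathbb D(\rho^{M'}_{\hat\pi}\|\rho_E)\le \mathbb D(\rho^{M'}_{\pi^*}\|\rho_E)+O\big(C\gamma H\sqrt{\varepsilon^*}\big),\qquad H=\frac1{1-\gamma}.\tag{1}$$
Here $\rho^{M'}_\pi$ is the source occupancy measure of $\pi$, and $\rho_E$ is that of the expert. We display the logit bound $C$, which the original statement treats as a constant.

The proof of (1) moves $\hat\pi$ and $\pi^*$ between the domains one at a time. Each move can cost order $\sqrt{\varepsilon^*}$, so a sharper simulation lemma cannot improve the exponent. We move the two policies together. The errors then cancel up to a term proportional to the distance between the policies, and the curvature of the KL divergence absorbs that term.

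### 1.1 Main contributions

- (**Fast rate**) The excess in (1) is at most $28C^2H^2\varepsilon^*$. This needs bounded logits only for the learned policy in the target domain (Theorem 4.1).
- (**Adaptivity**) With one-sided bounds in the two domains, a single regularization weight competes with every comparator, at a logarithmic price (Theorem 4.2).
- (**Optimality**) Both bounds of Theorem 4.1 are tight up to universal constants for all $C\ge1$, $H\ge2$ and $\varepsilon>0$. We also prove a lower bound for all algorithms (Theorem 5.1).

### 1.2 Related work

**Domain adaptation in IL.** The closest work is Liu et al. (2023), and we know of no later improvement of (1). Their penalty originates in off-dynamics RL (Eysenbach et al., 2021), where the guarantee also has a square-root dependence on the discrepancy. Viano et al. (2021), Guo et al. (2024) and Goel et al. (2026) analyze other algorithms and criteria under dynamics shift.

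**Simulation lemmas.** Lobel & Parr (2024) give a tight lemma for uniform transition errors, and Dann et al. (2026) give value bounds from occupancy-weighted KL errors. The standard combination of the chain rule and Pinsker's inequality already improves (1) to $O(C\sqrt{H\varepsilon^*})$. We regard that upper bound as known. Ours is of smaller order when $\varepsilon^*\ll C^{-2}H^{-3}$.

**Fast rates from curvature.** Quadratic dependence on estimation error is known for certainty-equivalent control (Mania et al., 2019) and KL-regularized RL (Zhao et al., 2025). Zhou et al. (2026) obtain fast statistical rates for regularized adversarial imitation in a single domain. We use the same principle. The obstacle here is that optimality and convexity are available in the target domain, whereas the loss is measured in the source domain.

## 2 Background and Problem Setting

### 2.1 Markov Decision Processes

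State and action spaces are finite, action sets may depend on the state, and policies are stationary. The target dynamics $M$ and source dynamics $M'$ share an initial law $d_0$ and a discount $\gamma\in(0,1)$. We write $\rho_\pi,\rho'_\pi$ for the normalized discounted state-action occupancy measures under $M,M'$, and $d_\pi,d'_\pi$ for their state marginals. The set of all $\rho_\pi$ is convex (Puterman, 1994).

The expert $\pi_E$ has occupancy measure $\rho_E=\rho'_{\pi_E}$, with support $\mathcal X$ and state marginal $d_E$. The target and source losses are
$$F(\pi)=\mathbb D(\rho_\pi\|\rho_E),\qquad G(\pi)=\mathbb D(\rho'_\pi\|\rho_E).$$

### 2.2 Dynamics Adaptation

We keep the support condition of Liu et al. throughout.

**Assumption 1.** $M(\cdot|s,a)\ll M'(\cdot|s,a)$ for all $(s,a)$.

Define
$$k(s,a)=\mathbb D\big(M(\cdot|s,a)\|M'(\cdot|s,a)\big),\qquad \varepsilon(\pi)=\langle\rho_\pi,k\rangle,\qquad \Pi_\varepsilon=\{\pi:\varepsilon(\pi)\le\varepsilon\}.$$

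## 3 The Algorithm

With exact discriminator and classifiers, DYNAIL has a constrained form and a penalized form:
$$\hat\pi\in\arg\min_{\pi\in\Pi_\varepsilon}F(\pi),\tag{2}$$
$$\hat\pi\in\arg\min_\pi\ F(\pi)+\eta\,\varepsilon(\pi).\tag{3}$$
Bound (1) concerns (2) at the level $\varepsilon^*=\varepsilon(\pi^*)$.

Abbreviate $\hat\rho=\rho_{\hat\pi}$ and $\hat\rho'=\rho'_{\hat\pi}$. Up to sign, the discriminator's logit is $f=\log(\hat\rho/\rho_E)$. For $C\ge1$ we consider three conditions:

- **(T)** $e^{-C}\rho_E\le\hat\rho\le e^C\rho_E$.
- **(S)** $\hat\rho'\le e^C\rho_E$.
- **(U)** $\hat\rho\le e^C\rho_E$ and $\hat\rho'\le e^C\rho_E$.

The proof of (1) appeals to the logit bound to treat $\mathbb D(\cdot\|\rho_E)$ as Lipschitz. That step uses the two-sided bound of (T) for all four measures $\hat\rho,\hat\rho',\rho_{\pi^*},\rho'_{\pi^*}$. We call this the *original hypothesis*. It implies each condition above. Condition (T) alone says that clipping at $\pm C$ is inactive at the output.

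## 4 Theoretical Analysis

Let
$$R_C(\varepsilon)=\min\{C^2H^2\varepsilon,\ C\sqrt{H\varepsilon},\ C\}.$$

**Theorem 4.1.** *Let $\hat\pi$ solve (2) and satisfy (T). For every $\pi\in\Pi_\varepsilon$, we have $F(\hat\pi)\le F(\pi)$ and*
$$G(\hat\pi)-G(\pi)\le 12R_C(\varepsilon)+16CH\min\{H\varepsilon,1\}\le 28\,C^2H^2\varepsilon.\tag{4}$$
*If (S) also holds, then*
$$G(\hat\pi)-G(\pi)\le 28\,R_C(\varepsilon).\tag{5}$$

Taking $\pi=\pi^*$ and $\varepsilon=\varepsilon^*$ gives the improvement of (1).

A learner that avoids an obstacle may almost never visit part of the expert's support, which violates the lower bound in (T). The next result allows this, and it removes the need to know $\varepsilon^*$.

**Theorem 4.2.** *Let $\hat\pi$ satisfy (U), let $\alpha\in(0,1/2]$, and put $L=C+\log(1/\alpha)$.*

*(i) If $\hat\pi$ solves (3) with $\eta=12L^2H^2$, then for every policy $\pi$,*
$$F(\hat\pi)\le F(\pi)+12L^2H^2\varepsilon(\pi),\qquad G(\hat\pi)\le G(\pi)+18L^2H^2\varepsilon(\pi)+14L\alpha.$$

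*(ii) If $\hat\pi$ solves (2) and $\alpha=H\varepsilon$, then $G(\hat\pi)\le G(\pi)+32R_L(\varepsilon)$ for every $\pi\in\Pi_\varepsilon$.*

If the expert gives positive probability to every action, as a maximum-entropy expert does, then every policy satisfies (U) with $C=\max\{1,\log(1/\min_{\mathcal X}\rho_E)\}$.

**Remark 4.1** (Inexact training). Let $\hat\pi,\pi\in\Pi_\varepsilon$, with $\hat\pi$ satisfying (T). Suppose a learned logit $g$ has $|g|\le C$ and $|g-f|\le\xi$ on $\mathcal X$, and the RL step achieves $\langle\hat\rho-\rho_\pi,g\rangle\le\delta$. Then
$$G(\hat\pi)-G(\pi)\le44C^2H^2\varepsilon+\delta+2\xi^2.$$

## 5 Hard Instances

The expert policy has $G=0$, so a source guarantee is informative only together with a target guarantee. Part (c) below therefore concerns both losses.

**Theorem 5.1.** *There is a universal $c>0$ such that, for all $C\ge1$, $H\ge2$ and $\varepsilon>0$, each of the following holds in some instance, with a comparator $\pi^*$ of discrepancy $\varepsilon^*\le\varepsilon$.*

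*(a) Program (2) at level $\varepsilon^*$ has a unique solution $\hat\pi$, the original hypothesis holds, and*
$$G(\hat\pi)-G(\pi^*)\ge cR_C(\varepsilon).$$

*(b) Program (2) at level $\varepsilon^*$ has a unique solution $\hat\pi$, condition (T) holds, and*
$$G(\hat\pi)-G(\pi^*)\ge c\big(R_C(\varepsilon)+CH\min\{H\varepsilon,1\}\big).$$

*(c) Every policy in $\Pi_{\varepsilon^*}$ satisfies (U), and there is $\pi^\circ\in\Pi_{\varepsilon^*}$ such that every policy $\tilde\pi$, feasible or not, has*
$$\max\{G(\tilde\pi)-G(\pi^*),\ F(\tilde\pi)-F(\pi^\circ)\}\ge cR_C(\varepsilon).$$
*For $\varepsilon\le\varepsilon_0(C,H)$, the right side can be raised to $c\,(C+\log\frac1{H\varepsilon})^2H^2\varepsilon$.*

Parts (a) and (b) match (5) and the first bound in (4). Part (c) applies even to a learner that knows $M$, $M'$ and $\pi_E$. For small $\varepsilon$ it matches Theorem 4.2(ii), including the logarithms.

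Part (b) also shows that (1) cannot be deduced from (T) alone. With $C=1$ and $\varepsilon=1/H$, the excess is $\Omega(H)$, whereas (1) would give $O(\sqrt H)$.

## 6 Conclusion and future work

The excess loss of DYNAIL is linear in the comparator's dynamics discrepancy when that discrepancy is small. Under two-sided logit bounds, we determined its worst case in all three parameters. Under (U), a logarithmic gap remains at intermediate values of $\varepsilon$. Like (1), our results concern the population objective, and sharp sample complexity remains open.

## A Proofs

### A.1 Facts about KL divergence

Let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use data processing, Pinsker's inequality, convexity of $\mathsf h^2$ and $\mathbb D$, and the bounds $\mathsf h^2\le\min\{\mathbb D,2\}$ and $\mathbb D\le\chi^2$.

Stop a trajectory at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. In the target domain, the stopped trajectory has law
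$$P_\pi(s_0,a_0,\dots,s_T,a_T)=(1-\gamma)\gamma^Td_0(s_0)\prod_{t\le T}\pi(a_t|s_t)\prod_{t<T}M(s_{t+1}|s_t,a_t).$$
Its last state-action pair has law $\rho_\pi$. Define $P'_\pi$ in the same way with $M'$.

Let $\mu$ be a state-action distribution with conditional action law $\nu$. Since $\Pr(T\ge t)=\gamma^t$, the chain rule gives
$$\mathbb D(P_\pi\|P'_\pi)=\gamma H\varepsilon(\pi),\tag{6}$$
$$\mathbb D(P'_\pi\|P'_\nu)=H\,\mathbb E_{s\sim d'_\pi}\mathbb D\big(\pi(\cdot|s)\|\nu(\cdot|s)\big)\le H\,\mathbb D(\rho'_\pi\|\mu).\tag{7}$$

The case $r=p$ of the following lemma is a classical comparison (see Birgé & Massart, 1998).

**Lemma A.1.** *Let $p,q,r$ be distributions on a finite set, with $q>0$, $p\ll r$ and $r\le e^Bq$ for some $B\ge0$. Then $\langle p,\log(r/q)\rangle\le(2+B)\,\mathsf h^2(p,q)$.*

*Proof.* Put $K=2+B$. At a point where $r>0$, let $v=\log(r/q)\le B$ and $z=\sqrt{p/q}$. Maximizing a quadratic in $z$ gives
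$$z^2v-K(z-1)^2\le v+\frac{v^2}{K-v}\le e^v-1.$$
For $v\ge0$, the last step uses $K-v\ge2$. For $v<0$, it uses $K-v\ge2-v$ and $e^v\ge(2+v)/(2-v)$.

Multiplying by $q$ yields $p\log(r/q)\le K(\sqrt p-\sqrt q)^2+r-q$. This also holds where $r=p=0$. Sum over all points. ∎

We also need the first-order condition for an information projection (Csiszár, 1975). We may assume $G(\pi)<\infty$ when bounding $G(\hat\pi)-G(\pi)$. By Assumption 1, $\rho_\pi$ is then supported on $\mathcal X$.

Suppose $\hat\pi$ is a minimizer with $F(\hat\pi)<\infty$, and differentiate the objective at $\hat\rho$ along the segment toward a feasible $\rho_\pi$. The derivative is nonnegative, and it would be $-\infty$ unless $\rho_\pi\ll\hat\rho$. Hence $\rho_\pi\ll\hat\rho$ and
$$\langle\hat\rho-\rho_\pi,f\rangle\le\begin{cases}0&\text{for (2)},\\ \eta\,(\varepsilon(\pi)-\varepsilon(\hat\pi))&\text{for (3)}.\end{cases}\tag{8}$$

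### A.2 Proof of Theorem 4.1

The main step uses the fact that a trajectory probability is a policy factor times a dynamics factor. The same product structure underlies the cut-and-paste lemma of Bar-Yossef et al. (2004).

**Lemma A.2** (Joint transfer). *Let $|g|\le L$ on $\mathcal X$, with $L\ge1$, and let $\mu\propto\rho_Ee^g$ be a probability distribution. Let $\hat\pi,\pi$ be any policies with finite $G$, and put $\bar\varepsilon=(\varepsilon(\hat\pi)+\varepsilon(\pi))/2$. Then*
$$G(\hat\pi)-G(\pi)\le\langle\hat\rho-\rho_\pi,g\rangle+2\,\mathbb D(\hat\rho'\|\mu)+12R_L(\bar\varepsilon).$$

*Proof.* Put
$$\hat\Delta=\mathbb D(\hat\rho'\|\mu),\qquad \Delta=\mathbb D(\rho'_\pi\|\mu),\qquad W=\|P'_{\hat\pi}-P'_\pi-P_{\hat\pi}+P_\pi\|_1.$$
The normalizer of $\mu$ cancels in the difference of losses, so
$$G(\hat\pi)-G(\pi)=\langle\hat\rho'-\rho'_\pi,g\rangle+\hat\Delta-\Delta\le\langle\hat\rho-\rho_\pi,g\rangle+LW+\hat\Delta-\Delta.\tag{9}$$

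Let $\phi,\psi$ be the square roots of the policy factors of $\hat\pi,\pi$. Let $m,m'$ be the square roots of the remaining factors under $M,M'$. For example, $P_{\hat\pi}=\phi^2m^2$ and $P'_\pi=\psi^2m'^2$. By Cauchy–Schwarz,
$$W=\|(\phi^2-\psi^2)(m'^2-m^2)\|_1\le\|(\phi+\psi)(m'-m)\|_2\,\|(\phi-\psi)(m'+m)\|_2.$$
By the triangle inequality and (6),
$$\|(\phi\pm\psi)(m'-m)\|_2\le\mathsf h(P_{\hat\pi},P'_{\hat\pi})+\mathsf h(P_\pi,P'_\pi)\le\sigma:=2\sqrt{H\bar\varepsilon}.$$
Let $\nu$ be the conditional action law of $\mu$. The triangle inequality through $P'_\nu$ and (7) give
$$\|(\phi-\psi)m'\|_2=\mathsf h(P'_{\hat\pi},P'_\pi)\le\sqrt{H\hat\Delta}+\sqrt{H\Delta}.$$
Since $m'+m=2m'-(m'-m)$, we obtain
$$LW\le L\sigma\Big(2\sqrt{H\hat\Delta}+2\sqrt{H\Delta}+\sigma\Big)\le\hat\Delta+\Delta+3L^2H\sigma^2=\hat\Delta+\Delta+12L^2H^2\bar\varepsilon.$$
Pinsker's inequality and (6) also give $W\le3\sqrt{H\bar\varepsilon}$, and trivially $W\le4$. Thus $LW\le\hat\Delta+\Delta+12R_L(\bar\varepsilon)$. Substitute this into (9). ∎

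With $\mu=\hat\rho$, Lemma A.2 requires a bound on $\mathbb D(\hat\rho'\|\hat\rho)$, whereas (6) controls the opposite direction. To reverse it, we use the KL contraction of the Bellman flow operator, which is also used by van der Laan & Kallus (2026).

**Lemma A.3** (Reversal). *Let $\hat\pi\in\Pi_\varepsilon$ satisfy (T). Then $G(\hat\pi)<\infty$ and*
$$D:=\mathbb D(\hat\rho'\|\hat\rho)\le8CH\min\{H\varepsilon,1\}.$$
*If (S) also holds, then $D\le8C\min\{H\varepsilon,1\}$.*

*Proof.* By (T), $\hat\rho$ has support $\mathcal X$. At every state the expert visits, $\hat\pi$ therefore uses only actions that the expert uses. By induction on time, $\hat\rho'$ is supported on $\mathcal X$. So $G(\hat\pi)$ and $D$ are finite.

Write $\hat d=d_{\hat\pi}$ and $\hat d'=d'_{\hat\pi}$. Define
$$\mathcal T\rho=(1-\gamma)d_0+\gamma\sum_{s,a}\rho(s,a)M'(\cdot|s,a),$$
so that $\hat d'=\mathcal T\hat\rho'$ and $d_E=\mathcal T\rho_E$. Put $r=\mathcal T\hat\rho$.

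Condition (T) gives $r\le e^Cd_E\le e^{2C}\hat d$. Convexity and data processing give $\mathbb D(\hat d'\|r)\le\gamma D$. Since $\hat\rho'$ and $\hat\rho$ have the same conditional action law, Lemma A.1 yields
$$D=\mathbb D(\hat d'\|\hat d)=\mathbb D(\hat d'\|r)+\langle\hat d',\log(r/\hat d)\rangle\le\gamma D+4C\,\mathsf h^2(\hat d',\hat d).$$
By (6), $\mathsf h^2(\hat d',\hat d)=\mathsf h^2(\hat\rho',\hat\rho)\le2\min\{H\varepsilon,1\}$. Rearranging proves the first bound.

Under (S) we have $\hat\rho'\le e^{2C}\hat\rho$. The second bound follows from Lemma A.1 with $p=r=\hat\rho'$ and $q=\hat\rho$. ∎

*Proof of Theorem 4.1.* The claim about $F$ is the definition of (2). Apply Lemma A.2 with $g=f$, $\mu=\hat\rho$ and $L=C$. By (8),
$$G(\hat\pi)-G(\pi)\le2D+12R_C(\varepsilon).$$
Lemma A.3 gives (4). It also gives (5), because $C\min\{H\varepsilon,1\}\le R_C(\varepsilon)$. ∎

*Proof of Remark 4.1.* For $\mu\propto\rho_Ee^g$, Pinsker's inequality and Hoeffding's lemma give
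$$\begin{aligned}\mathbb D(\hat\rho'\|\mu)&=D+\langle\hat\rho'-\hat\rho,f-g\rangle+\big[\log\langle\hat\rho,e^{g-f}\rangle-\langle\hat\rho,g-f\rangle\big]\\&\le D+\xi\sqrt{2D}+\xi^2/2\le2D+\xi^2.\end{aligned}$$
Now apply Lemmas A.2 and A.3. ∎

### A.3 Proof of Theorem 4.2

Let $\mu=(1-\alpha)\hat\rho+\alpha\rho_E$ and $g=\log(\mu/\rho_E)$. By (U), $|g|\le L$ and $\hat\rho'\le e^L\mu$. Lemma A.1, convexity of $\mathsf h^2$ and (6) give
$$\mathbb D(\hat\rho'\|\mu)\le3L\,\mathsf h^2(\hat\rho',\mu)\le3L\big(H\varepsilon(\hat\pi)+2\alpha\big).$$
Moreover, $\langle\hat\rho,g-f\rangle=-\mathbb D(\hat\rho\|\mu)\le0$, and $g-f\ge\log(1-\alpha)\ge-2\alpha$ on the support of $\hat\rho$. Lemma A.2 therefore yields
$$G(\hat\pi)-G(\pi)\le\langle\hat\rho-\rho_\pi,f\rangle+14L\alpha+6LH\varepsilon(\hat\pi)+12R_L(\bar\varepsilon).$$

For (i), use (8) and $12R_L(\bar\varepsilon)\le6L^2H^2(\varepsilon(\hat\pi)+\varepsilon(\pi))$. The total coefficient of $\varepsilon(\hat\pi)$ is nonpositive, and that of $\varepsilon(\pi)$ is $18L^2H^2$. The bound on $F$ is immediate from (3).

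For (ii), use (8) and $L\alpha=LH\varepsilon\le R_L(\varepsilon)$. ∎

### A.4 Proof of Theorem 5.1

**A fork.** Parts (a) and (c) use the same form of source domain. It has an initial state $o$, a fork $w$, and absorbing single-action states $x,y,z$. The source transitions are:

- At $o$, action $\mathtt e$ leads to $z$ with probability $\zeta$, and otherwise to $y$.
- At $o$, action $\mathtt b$ leads to $w$ with probability $p$, and otherwise to $x$.
- At $w$, action $\pm$ leads to $y$ with probability $\frac12\pm\theta$, and otherwise to $x$.

A policy $(u,t)\in[0,1]\times[-1,1]$ plays $\mathtt b$ with probability $u$, and $\pm$ with probability $(1\pm t)/2$. The expert is $(\beta,0)$. The source masses of $w$, $x$ and $y$ are, respectively,
$$(1-\gamma)\gamma up,\qquad \gamma u(1-p)+\gamma^2up(\tfrac12-\theta t),\qquad \gamma(1-u)(1-\zeta)+\gamma^2up(\tfrac12+\theta t).$$
For $u>0$, put
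$$\Lambda(u)=\log\frac u\beta+\log\frac{\rho_E(y)}{\rho'_{(u,0)}(y)}.$$

**Lemma A.4.** *Let $\gamma\ge1/2$, $0<\theta\le1/64$ and $1/2\le\lambda\le\Lambda(u)$. For $t^*=\min\{1/2,\theta\lambda H/16\}$,*
$$G(u,0)-G(u,t^*)\ge\Gamma:=up\,\min\{\theta\lambda/16,\ \theta^2\lambda^2H/128\}.$$

*Proof.* Write $\rho_t=\rho'_{(u,t)}$. Both $\rho_0(x)$ and $\rho_0(y)$ are at least $\gamma^2up/2$. Using $\mathbb D\le\chi^2$,
$$\begin{aligned}G(u,t)-G(u,0)&=\langle\rho_t-\rho_0,\log(\rho_0/\rho_E)\rangle+\mathbb D(\rho_t\|\rho_0)\\&\le up\big[-\gamma^2\theta t\Lambda(u)+t^2/H+4\theta^2t^2\big].\end{aligned}$$
At $t=t^*$, the first term in brackets is at most $-\theta t\lambda/4$. Each of the other two is at most $\theta t\lambda/16$. ∎

**Proof of (a).** Take
$$p=1,\qquad \zeta=\tfrac12,\qquad \beta=\tfrac12e^{-C/2},\qquad \theta=\min\{1,\sqrt{H\varepsilon}\}/64.$$
In the target, $\mathtt b$ is unchanged, $\mathtt e$ leads to $z$ with probability $\frac12+2\theta$, and both fork actions lead to $y$ with probability $\frac12$.

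*Feasible set.* We have $8\theta^2\le k(o,\mathtt e)\le16\theta^2$ and $k(w,\pm)=-\frac12\log(1-4\theta^2)\le3\theta^2$. Hence
$$\varepsilon(u,t)=\big[(1-u)k(o,\mathtt e)+\gamma u\,k(w,+)\big]/H\le16\theta^2/H\le\varepsilon,$$
and $\varepsilon(u,t)$ is strictly decreasing in $u$.

At $t=0$, the source mass of $y$ decreases in $u$, so $\Lambda(1/2)\ge\lambda:=C/2$. Let $\pi^*=(1/2,t^*)$. Then $\Pi_{\varepsilon^*}=\{u\ge1/2\}$.

*The minimizer.* Target state masses do not depend on $t$. For each $u>0$, the unique minimizer of $F(u,\cdot)$ is therefore $t=0$. The function $F(u,0)$ is convex in $u$, and (6) gives $F(\beta,0)\le16\theta^2\le1/256$.

The set consisting of $(o,\mathtt b)$ and all pairs at $w$ or $x$ has target mass $u(1-\gamma^2/2)$ and expert mass $\beta(1-\gamma^2/2)$. At $u=1/2$ these differ by more than $0.09$, so Pinsker's inequality gives $F(1/2,0)>1/256$. By convexity, $F(u,0)$ is strictly increasing on $[1/2,1]$. Thus $\hat\pi=(1/2,0)$, and Lemma A.4 gives an excess of at least $\Gamma\ge cR_C(\varepsilon)$.

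*The original hypothesis.* Divide the probability of a stopped trajectory, under either policy and in either domain, by its probability under $P'_{\pi_E}$. For trajectories through $\mathtt e$, the ratio lies in $[0.46,1]$. For those through $\mathtt b$, it lies in $e^{C/2}[0.48,1.55]$. Both intervals are contained in $[e^{-C},e^C]$, and marginalization preserves these bounds. ∎

Rewards enter neither (2) nor (1), and a constant reward makes any comparator optimal. In this instance, one can also make $\pi_E$ and $\pi^*$ the unique maximum-entropy optimal policies of the source and target for a common reward. Take the reward $\log\pi_E+U-\gamma M'U$, where $U$ is a function of the state. Up to potential shaping, it equals $\log\pi_E$ in the source and $\log\pi_E+\gamma(M-M')U$ in the target. Choose $U(x)-U(y)$ to obtain $t=t^*$, and then $U(z)-U(y)$ to obtain $u=1/2$.

**Proof of (b).** By (a), it suffices to obtain an excess of order $CH\min\{H\varepsilon,1\}$. We may assume $H\ge8000$, since otherwise this quantity is at most $8000R_C(\varepsilon)$.

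*A ladder.* The states are levels $0,\dots,N$. The process starts at level $1$, and level $0$ is absorbing with one action. Each positive level has three actions. Every action moves up with some probability and otherwise down; an upward move at $N$ stays at $N$.

In the target, all upward probabilities equal $q=e^{-C}<0.37$. In the source they are $q_1=0.95$, $q_2$ and $q_3$, defined as follows. Write $\mathrm{kl}$ for binary KL divergence, and put $\kappa=\mathrm{kl}(q,q_1)\in[0.67,3]$. Choose $0<q_3<q_2<q$ with
$$\mathrm{kl}(q,q_2)=\kappa,\qquad \mathrm{kl}(q,q_3)=2\kappa.$$
Since $\kappa\le q\log(q/q_2)$, we have $q_2\le q/5$.

At every positive level, let
$$\pi_E=(0.95\beta,\,0.05\beta,\,1-\beta),\qquad\hat\pi=(0.57,\,0.03,\,0.4),\qquad\pi^*=(0,\,0.6,\,0.4).$$
Choose $\beta$ so that the expert moves up with probability exactly $q$ in the source. Then $0.8q\le\beta\le q/0.9<0.42$.

*The minimizer.* Every policy has target state marginal $d_E$. Therefore $\varepsilon(\hat\pi)=\varepsilon(\pi^*)$, and
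$$F(\pi)+\eta\,\varepsilon(\pi)=\mathbb E_{s\sim d_E}\big[\mathbb D(\pi(\cdot|s)\|\pi_E(\cdot|s))+\eta\langle\pi(\cdot|s),k(s,\cdot)\rangle\big].$$
Because $\beta<0.6$, we have $\hat\pi\propto\pi_Ee^{-\eta k}$ for some $\eta>0$. So $\hat\pi$ uniquely minimizes this expression, and hence uniquely solves (2) at level $\varepsilon^*$. Condition (T) holds, since $0.4\le\hat\pi/\pi_E\le0.75e^C$.

In the target, the expected absorption time is at most $1/(1-2q)\le4$, and $k\le6$. Thus $H\varepsilon^*\le24$.

*The comparator's loss.* In the source, $\pi^*$ moves up with probability at most $q/5$, so its expected absorption time is at most $2$. Also $\pi^*/\pi_E\le15e^C$. The chain rule and data processing give $G(\pi^*)\le2\log(15e^C)\le8C$.

*The learner's loss.* For $1\le n<N$, summing the expert's flow equations over the levels above $n$ gives $(1-q)d_E(n+1)\le q\,d_E(n)$. Since $q/(1-q)\le e^{-C/2}$, we have $d_E(n)\le e^{-C(n-1)/2}$ for $n\ge1$. Consequently,
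$$\mathbb E_{n\sim d_E}\,e^{C(n-1)/4}\le\sum_{j\ge0}e^{-j/4}\le e^2.$$

In the source, $\hat\pi$ moves up with probability at least $0.54$. The corresponding walk with no top level avoids $0$ forever with probability at least $1-46/54$, and it has drift at least $0.08$ until absorption. Hence its level $n_t$ satisfies $\mathbb E[n_t-1]\ge0.011\,t$. The two walks agree for $t<N$, so for large $N$,
$$\mathbb E_{n\sim d'_{\hat\pi}}[n-1]\ge H/100.$$
The variational inequality $\mathbb D(P\|Q)\ge\mathbb E_Pv-\log\mathbb E_Qe^v$, with $v=C(n-1)/4$, now gives $G(\hat\pi)\ge CH/400-2$. Therefore $G(\hat\pi)-G(\pi^*)\ge CH/800$.

*Scaling.* Start in the ladder with probability $\min\{H\varepsilon,1\}/24$, and otherwise in an isolated absorbing state. This multiplies $F$, $G$ and $\varepsilon(\cdot)$ by that probability and preserves (T). ∎

**Proof of (c).** Use the fork with $\beta=2e^{-C}\le3/4$, $p\le1/8$, $\theta\le1/64$ and $\zeta\le1/2$. In the target, $\mathtt b$ is unchanged, $\mathtt e$ leads to $z$ surely, and the transitions of $+$ and $-$ are exchanged. Then
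$$F(1,t)=G(1,-t),\qquad\Lambda(1)\ge\lambda:=C+\log\frac1{8p}.$$

All policies $(1,t)$ have the same discrepancy $\varepsilon^*\le17p\theta^2/H$. Since $k(o,\mathtt e)=\log(1/\zeta)>17\theta^2$, they are exactly the members of $\Pi_{\varepsilon^*}$. Their occupancy ratios to $\rho_E$ are at most $2/\beta=e^C$ in both domains, so (U) holds.

Let $\pi^*=(1,t^*)$ and $\pi^\circ=(1,-t^*)$, with $t^*$ and $\Gamma$ from Lemma A.4. Neither $t^*$ nor $\Gamma$ depends on $\zeta$. We claim that, for sufficiently small $\zeta>0$, every policy satisfies
$$F(u,t)+G(u,t)\ge2G(1,t^*)+\Gamma.\tag{10}$$

Suppose instead that policies $(u_j,t_j)$ violate (10) along a sequence $\zeta_j\to0$. The right side of (10) stays bounded. Data processing for the event that the state is $z$ gives
$$F(u_j,t_j)\ge\gamma(1-u_j)\log(1/\zeta_j)-\log2,$$
so $u_j\to1$. Pass to a subsequence with $t_j\to t$, and let $G_0$ be the source loss at $\zeta=0$. Joint lower semicontinuity of KL divergence, and continuity of $G(1,t^*)$ in $\zeta$, give
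$$G_0(1,-t)+G_0(1,t)\le2G_0(1,t^*)+\Gamma.$$
By convexity in $t$ and Lemma A.4, the left side is at least $2G_0(1,0)\ge2G_0(1,t^*)+2\Gamma$. This contradiction proves (10).

Since $F(\pi^\circ)=G(\pi^*)=G(1,t^*)$, at least one of the two excess losses is $\Gamma/2$ or more. It remains to choose $p$ and $\theta$. Both choices below give $\varepsilon^*\le\varepsilon$.

- For general $\varepsilon$, take $p=1/8$ and $\theta=\min\{1,\sqrt{H\varepsilon}\}/64$. Then $\lambda=C$ and $\Gamma/2\ge cR_C(\varepsilon)$.
- For small $\varepsilon$, take $p=\sqrt{H\varepsilon}/8$ and $\theta=(H\varepsilon)^{1/4}/64$. Then $\lambda=C+\frac12\log\frac1{H\varepsilon}$. Once $\varepsilon$ is small enough that $\theta\lambda H\le8$,
$$\frac\Gamma2=\frac{p\theta^2\lambda^2H}{256}\ge c\Big(C+\log\frac1{H\varepsilon}\Big)^2H^2\varepsilon.\qquad∎$$
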